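# Natural Operations and Means for Convex Functions of Quadratic Growth

Claude

*Autonomous unpublished manuscript*

1. **Introduction.** A convex program is usually assembled from a few given convex functions by a rule which makes sense in every dimension. One adds the functions, or forms their infimal convolution, or links their arguments linearly and minimizes out some of the variables. The product of two convex bifunctions with graph functions $f_1$ and $f_2$ is a typical case [**25**, §38]:
$$(u,y)\to \inf_x\{f_1(u,x)+f_2(x,y)\}.$$
In the "convex algebra" proposed by Rockafellar [**23**], rules of this kind stand in for matrix operations, and conjugacy supplies the duality. Two questions suggest themselves. What are all the operations of this algebra? Does it have counterparts to the irrational operations on positive definite matrices, such as the square root and the geometric mean, and are these determined by their algebraic laws?

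We shall answer both questions for convex functions of *quadratic growth*, those for which
$$a|x|^2-b\leqq f(x)\leqq b(1+|x|^2),\quad \forall x, \tag{1.1}$$
for some positive $a$ and $b$. This class is closed under conjugacy. It contains the positive definite quadratic forms and the squares of all norms. No smoothness is required.

Call an operation on such functions *natural* if it is defined in all dimensions, preserves inequalities under linear substitutions, treats independent blocks of variables separately, and is continuous. (The exact conditions are in §2.) Nothing is said here about minimization, or even about convexity of the result. Nevertheless, *the natural operations are precisely the optimal value functions of convex programs in which an integral of the given functions is minimized subject to linear constraints* (Theorem 1). The measure and the constraints are fixed once and for all. They depend neither on the functions nor on the dimension.

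A *mean* is a natural operation $M(f,g)$ with $M(f,f)=f$. The familiar examples are the arithmetic mean and the harmonic mean,
$$\tfrac12 f(x)+\tfrac12 g(x)\qquad\text{and}\qquad \min_z\{\tfrac12 f(x-z)+\tfrac12 g(x+z)\},$$
which correspond to each other under conjugacy. If $M(f,g)$ is to be regarded as a midpoint of $f$ and $g$, it ought also to be the midpoint of the two quarter points:
$$M(M(f,h),M(h,g))=h,\quad\text{where } h=M(f,g). \tag{1.2}$$
A mean with this property is said to be *balanced*. The trivial means $M(f,g)=f$ and $M(f,g)=g$ are balanced.

Our main result is that *the nontrivial balanced means form a single family $G^c$, $0\leqq c\leqq 1$, running from the arithmetic mean to the harmonic mean, and conjugacy exchanges $G^c$ with $G^{1-c}$* (Theorems 2 and 4). In particular, exactly one of them is self-dual. We call it the *geometric mean*. Each $G^c$ is the value of an explicit convex program driven by a planar Brownian motion.

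The classification comes from a limit theorem. Take any mean which gives equal weight to its arguments, and join $f$ to $g$ by a long chain of functions, each the mean of its two neighbors. The chain converges as its length increases, and the limit depends on the mean only through one number $c$ (Theorem 3). The limit $u(t,x)$ is the unique weak solution, in the sense of §6, of
$$\ddot u=c\,\langle(\nabla^2u)^{-1}\nabla\dot u,\nabla\dot u\rangle,\qquad u(0,\cdot)=f,\quad u(1,\cdot)=g \tag{1.3}$$
(Theorem 5). Here dots refer to $t$ and $\nabla$ to $x$. For $c=\frac12$ we obtain powers $f^\alpha$, $-1\leqq\alpha\leqq1$, with $f^{-1}=f^*$ and $(f^\alpha)^\beta=f^{\alpha\beta}$. We also obtain a method of interpolating finite-dimensional *real* normed spaces for which duality, reiteration and the Riesz-Thorin inequality all hold without loss of constants.

The model for Theorem 1 is the theorem of Kubo and Ando [**17**] on means of positive operators, extended to several variables by Pálfia [**20**]. Fujii [**11**] carried the Kubo-Ando formulas over to convex functions. Gardner, Hug and Weil [**12**] and Gardner and Kiderlen [**13**] characterized operations which commute exactly with projections or sections, or which act pointwise. Here only an inequality is assumed, so that addition and infimal convolution are both admitted. The proof of Lemma 1 uses ideas familiar from Aronszajn and Gagliardo [**1**] and Hernandez [**14**]. Equation (1.2) goes back to Aumann [**4**] for numbers. For operators, a counterpart of Theorem 4 is the characterization of the power means by Udagawa, Yamazaki and Yanagida [**27**].

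Self-dual means of norms, convex functions and convex bodies have been constructed by Asplund [**2**], Atteia and Raïssouli [**3**], and Milman and Rotem [**18**], [**19**], the last two authors treating weighted means and powers as well. The proximal average [**6**] is also self-dual, but it depends on a choice of inner product. Equation (1.3) is not new. It is the $p$-interpolation equation of Cordero-Erausquin and Klartag [**9**], with $c=1/p$, and it has its source in work of Semmes [**26**]. Its behavior under conjugacy was known to these authors, and its self-dual case is discussed in [**18**] as a candidate for a geometric mean. To our knowledge it has not previously been solved for general data, or derived from algebraic laws.

The duality for stochastic integrals used in §4 is of the kind developed by Bismut [**7**] and by Karatzas, Lehoczky, Shreve and Xu [**15**]. The comparison argument in §5 follows Barles and Souganidis [**5**], together with Krylov's device [**16**] of smoothing a subsolution. Defining a solution by a pair of dual inequalities is in the spirit of Coifman and Semmes [**8**].

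2. **Convex functions and program schemes.** For a Euclidean space $X$, let $Q(X)$ be the set of convex functions on $X$ which satisfy (1.1) for some positive $a$ and $b$. A family in $Q(X)$ is *uniform* if the same $a$ and $b$ serve for all its members. By convexity, the members of a uniform family satisfy
$$|f(x)-f(x')|\leqq C(1+|x|+|x'|)\,|x-x'| \tag{2.1}$$
with a common $C$. Their conjugates
$$f^*(y)=\sup_x\{\langle x,y\rangle-f(x)\}$$
again form a uniform family in $Q(X)$.

We write $f_j\to f$ if the sequence is uniform and converges pointwise. By (2.1) the convergence is then locally uniform, and every uniform sequence has a convergent subsequence. Moreover $f_j\to f$ implies $f_j^*\to f^*$, since the supremum defining $f_j^*(y)$ is attained in a ball independent of $j$.

A function will be called *simple*, with constants $\kappa>0$ and $\beta$, if it has the form
$$\max\{\kappa|x|^2-\beta,\ l_1(x),\cdots,l_N(x)\},$$
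where the $l_i$ are affine and all coefficients are rational. It agrees with $\kappa|x|^2-\beta$ outside a compact set. If $f$ satisfies (1.1), then $f^*$ is continuous, so $f$ is the supremum of its rational affine minorants. Hence, *for any rational $\kappa$ and $\beta$ with $0<\kappa\leqq a$ and $\beta\geqq b$, $f$ is the limit of an increasing sequence of simple functions with constants $\kappa$ and $\beta$.*

To include bifunctions, we allow functions of several vectors in $R^n$, which we write as the columns of a matrix. Fix positive integers $k,m,r$. An *operation of type* $(k,m,r)$ assigns, for each $n\geqq0$, to each $k$-tuple $f=(f_1,\cdots,f_k)$ in $Q(R^{n\times m})$ a real-valued function $\Phi f$ on $R^{n\times r}$. When $n=0$ the spaces reduce to a point and the functions are real numbers. The direct sum $f\oplus g$ is formed by stacking rows, so that $(f_i\oplus g_i)(v;v')=f_i(v)+g_i(v')$.

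The operation is *natural* if it satisfies the following conditions.

(N1) If $A$ is an $n'\times n$ matrix and $g_i(Av)\leqq f_i(v)$ for all $i$ and $v$, then $(\Phi g)(Ax)\leqq(\Phi f)(x)$ for all $x$.

(N2) $\Phi(f\oplus g)=\Phi f\oplus\Phi g$.

(N3) If $f_i^j\to f_i$ for each $i$, then $\Phi f^j$ converges pointwise to $\Phi f$.

Condition (N1) includes monotonicity and invariance under invertible linear changes of variable. Addition and infimal convolution are natural operations of type $(2,1,1)$. The product of bifunctions from $R^n$ to $R^n$ has type $(2,2,2)$.

For $n=0$, conditions (N1) and (N2) make $\Phi$ a monotone additive function on $R^k$, hence a linear one. It follows from (N2) that there are *weights* $p_i\geqq0$ such that
$$\Phi(f_1+\gamma_1,\cdots,f_k+\gamma_k)=\Phi f+p_1\gamma_1+\cdots+p_k\gamma_k \tag{2.2}$$
for all real constants $\gamma_i$.

A *program scheme* consists of a finite measure space $(\Omega,\mu)$, a measurable labelling $\iota:\Omega\to\{1,\cdots,k\}$, and a closed subspace
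$$S\subset R^r\times L^2(\mu;R^m)$$
which projects onto $R^r$. The scheme is *finite* if $\Omega$ is a finite set. Given $x\in R^{n\times r}$, we call $\xi\in L^2(\mu;R^{n\times m})$ *feasible for* $x$ if each of the $n$ rows of $(x,\xi)$ belongs to $S$. The *value* of the scheme is the operation
$$(Pf)(x)=\inf\{I_f(\xi)\mid \xi\text{ feasible for }x\},\qquad I_f(\xi)=\int f_{\iota(\omega)}(\xi(\omega))\,d\mu(\omega). \tag{2.3}$$
Thus $x$ is the perturbation in a convex program, and $Pf$ is a finite convex function. The functional $I_f$ is convex, continuous and coercive on $L^2$, so the infimum is attained. The conjugate of $I_f$ is $I_{f^*}$, where $f^*=(f_1^*,\cdots,f_k^*)$; see [**24**].

*The value of a scheme is a natural operation.* Indeed, if $\xi$ is feasible for $x$, then $A\xi$ is feasible for $Ax$, which gives (N1). The rows are constrained separately, which gives (N2). As for (N3), dominated convergence shows that $\limsup (Pf^j)(x)\leqq (Pf)(x)$. The optimal solutions $\xi_j$ are therefore bounded. Along any subsequence on which they converge weakly, the limit $\xi$ is feasible, and for every $\zeta\in L^2$,
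$$I_{f^j}(\xi_j)\geqq\langle\xi_j,\zeta\rangle-I_{(f^j)^*}(\zeta)\to\langle\xi,\zeta\rangle-I_{f^*}(\zeta).$$
The supremum of the last expression over $\zeta$ is $I_f(\xi)\geqq(Pf)(x)$.

Each scheme has a dual program. Fenchel's duality theorem [**22**] says that the infimum of a finite continuous convex function $J$ over a closed subspace of a Hilbert space equals the maximum of $-J^*$ over the orthogonal complement. Applied to $J(x,\xi)=I_f(\xi)-\langle x,y\rangle$, it gives
$$(Pf)^*(y)=\min\{I_{f^*}(\zeta)\mid \langle\xi,\zeta\rangle=\langle x,y\rangle\text{ whenever }\xi\text{ is feasible for }x\}, \tag{2.4}$$
the minimum over an empty set being $+\infty$.

3. **The representation of natural operations.** By a *test* we mean a pair $(f,x)$, in any dimension $n$, at which operations of the given type can be evaluated. The first step is to show that finitely many tests cannot distinguish a natural operation from a limit of finite programs.

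LEMMA 1. *Let $\Phi$ satisfy* (N1) *and* (N2). *Given finitely many tests and $\varepsilon>0$, there is a finite scheme whose value differs from $\Phi$ by less than $\varepsilon$ at each of the tests.*

PROOF. Let the tests be $(f^\alpha,x^\alpha)$. We may include among them the $k$ tests with $n=0$ given by the unit vectors of $R^k$, which measure the weights. By (2.2) we may then suppose that all the functions $f^\alpha_i$ are nonnegative.

As $P$ ranges over the values of finite schemes, the vectors with components $(Pf^\alpha)(x^\alpha)$ form a convex cone in the nonnegative orthant. Indeed, multiples are obtained by scaling $\mu$. Sums are obtained by taking the disjoint union of two measure spaces and imposing both sets of constraints.

If the lemma fails, separation gives numbers $\lambda_\alpha$ such that
$$\sum\lambda_\alpha(\Phi f^\alpha)(x^\alpha)<0\leqq\sum\lambda_\alpha(Pf^\alpha)(x^\alpha),\quad\forall P.$$
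Both inequalities survive a small increase in the $\lambda_\alpha$, so we may take the $\lambda_\alpha$ to be rational, and then integral. Let $(f,x)$ be the direct sum of $\lambda_\alpha$ copies of each test with $\lambda_\alpha>0$. Let $(g,y)$ be the direct sum of $-\lambda_\alpha$ copies of each test with $\lambda_\alpha<0$. By (N2),
$$(\Phi f)(x)<(\Phi g)(y),\qquad\text{while}\qquad(Pf)(x)\geqq(Pg)(y),\quad\forall P. \tag{3.1}$$

We can arrange that $x$ has rank $r$. Let $q$ be the tuple all of whose entries are $|v|^2$ on $R^{r\times m}$, and let $I$ be the $r\times r$ identity. Applying (N1) to the matrix consisting of $N$ stacked copies of $N^{-1/2}I$, and using (N2), we get
$$N(\Phi q)(N^{-1/2}I)\leqq(\Phi q)(I).$$
Since $Pq\geqq0$, the test $(q,N^{-1/2}I)$ with $N$ large can be added to $(f,x)$ as a direct summand without disturbing (3.1).

Suppose then that $x\in R^{d\times r}$ has rank $r$ and that $y\in R^{n\times r}$. The affine set
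$$\mathcal A=\{A\in R^{n\times d}\mid Ax=y\}$$
is nonempty. Let $\Omega$ be a finite set of pairs $(i,v)$, with $v\in R^{d\times m}$ and label $i$, such that the columns of the matrices $v$ span $R^d$. Let $\mu$ be any probability measure on $\Omega$. Define $S$ to consist of the pairs formed by $zx$ and the function $(i,v)\to zv$, as $z$ ranges over the row vectors of length $d$. This is a finite scheme. The function $(i,v)\to v$ is feasible for $x$, and the functions feasible for $y$ are the $(i,v)\to Av$ with $A\in\mathcal A$. Hence (3.1) gives
$$\inf_{A\in\mathcal A}\ \sum_{(i,v)\in\Omega}\mu(i,v)\,[g_i(Av)-f_i(v)]\leqq0. \tag{3.2}$$

According to the theorem of Fan, Glicksberg and Hoffman [**10**], finitely many finite convex functions on a convex set are either simultaneously negative at some point, or have a convex combination which is everywhere nonnegative. Since (3.2) holds for every $\mu$, it follows that for each $\delta>0$ the set
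$$\{A\in\mathcal A\mid g_i(Av)\leqq f_i(v)+\delta,\ \forall (i,v)\in\Omega\}$$
is nonempty. These sets are compact, because the $g_i$ are coercive. They decrease as $\Omega$ grows and $\delta$ shrinks, so they have a common element $A$. Then $Ax=y$ and $g_i(Av)\leqq f_i(v)$ for all $i$ and $v$. By (N1), $(\Phi g)(y)\leqq(\Phi f)(x)$, contrary to (3.1). ∎

Applying the lemma at three collinear points, we see that $\Phi f$ is convex, and hence continuous. It remains to replace the approximating schemes by a single one. Part of the cost might escape to infinity in the limit, and this is what (N3) will exclude.

THEOREM 1. *An operation on convex functions of quadratic growth is natural if and only if it is the value of a program scheme.*

PROOF. Sufficiency was shown in §2. Let $\Phi$ be natural, and let $T$ be the countable set of tests $(f,x)$, in all dimensions, for which the $f_i$ are simple and $x$ is rational. By Lemma 1 there are finite schemes $(\Omega_j,\mu_j,\iota_j,S_j)$ whose values $P_j$ converge to $\Phi$ on $T$. In particular the total masses converge. Since finite convex functions which converge on a dense set converge everywhere [**25**, Theorem 10.8], $P_jf$ converges pointwise to $\Phi f$ for each tuple $f$ of simple functions.

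For every test in $T$ and every $j$, choose an optimal solution in (2.3). By (1.1) its $L^2$ norm is bounded in $j$. List the rows arising from all these tests as
$$(z^l,\eta^l_j)\in S_j,\qquad l=1,2,\cdots.$$
Here $z^l\in R^r$ does not depend on $j$, and $\sup_j\|\eta_j^l\|<\infty$ for each $l$.

Let $\nu_j$ be the image of $\mu_j$ under $(\iota_j,\eta_j^1,\eta_j^2,\cdots)$ in the Polish space
$$\Omega=\{1,\cdots,k\}\times R^m\times R^m\times\cdots.$$
The $\nu_j$ are tight by Chebyshev's inequality. Passing to a subsequence, we may assume they converge weakly to a finite measure $\mu$. Let $\iota,\eta^1,\eta^2,\cdots$ be the coordinates on $\Omega$. The integral of a continuous function which is bounded below is lower semicontinuous under weak convergence, so $\eta^l\in L^2(\mu;R^m)$. Let $S$ be the closed span of the pairs $(z^l,\eta^l)$. It projects onto $R^r$, since every rational vector occurs among the $z^l$. We have thus defined a scheme. Let $P$ be its value.

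For a test $(f,x)$ in $T$, the coordinates listed for that test form a function $\xi$ feasible for $x$, and
$$(Pf)(x)\leqq\int f_\iota(\xi)\,d\mu\leqq\liminf\int f_\iota(\xi)\,d\nu_j=\lim (P_jf)(x)=(\Phi f)(x).$$
Both operations satisfy (N3) and yield continuous functions of $x$. Therefore $Pf\leqq\Phi f$ for all $f$.

For the opposite inequality, let $f$ be arbitrary. Suppose first that each row of $(x,\xi)$ is a finite linear combination of the $(z^l,\eta^l)$. The same combinations of the $(z^l,\eta^l_j)$ give a feasible solution for $x$ in the $j$th scheme, and
$$D=\sup_j\int|\xi|^2\,d\nu_j<\infty.$$
Let $s$ be a tuple of simple functions with a common constant $\kappa$, such that $s_i\leqq f_i$. The functions $s_i(v)-\kappa|v|^2$ are bounded and continuous, so
$$\begin{aligned}(\Phi s)(x)=\lim(P_js)(x)&\leqq\limsup\int s_\iota(\xi)\,d\nu_j\\ &\leqq\int[s_\iota(\xi)-\kappa|\xi|^2]\,d\mu+\kappa D\ \leqq\ I_f(\xi)+\kappa D.\end{aligned}$$
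Let $s$ increase to $f$ with its constants held fixed. By (N3), $(\Phi f)(x)\leqq I_f(\xi)+\kappa D$. Since $\kappa$ can be taken arbitrarily small, $(\Phi f)(x)\leqq I_f(\xi)$. Both sides are continuous in $(x,\xi)$, so the inequality holds whenever the rows lie in $S$. Thus $\Phi f\leqq Pf$. ∎

4. **Dual means and Brownian programs.** From now on we consider *means*, the natural operations $M$ of type $(2,1,1)$ such that $M(f,f)=f$. By monotonicity, $M(f,g)$ satisfies (1.1) with any constants which serve for both $f$ and $g$.

Represent $M$ by a scheme. We can write $S=\{(z,ze+\eta)\mid z\in R,\ \eta\in V\}$, where $V$ is a closed subspace of $L^2(\mu)$ and $e\perp V$. The identity $M(f,f)=f$ for $n=0$ shows that $\mu$ is a probability measure, and we write $E$ for its expectation. Now apply the identity to $f(x)=x^2+\gamma x$ on $R$, for all real $\gamma$. At $x=0$ it gives $E\eta=0$ for every $\eta\in V$. At $x=1$ it then gives $Ee^2=Ee=1$, so that $e=1$. Consequently *every mean has the form*
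$$M(f,g)(x)=\min\{E\varphi(x+\eta)\mid\eta\in V^n\}, \tag{4.1}$$
*where $V$ is a closed space of square-integrable random variables of expectation zero, and $\varphi$ is the random function equal to $f$ when $\iota=1$ and to $g$ when $\iota=2$.* Conversely, (4.1) always defines a mean, by Jensen's inequality.

The *weight* of $M$ is the probability $t$ that $\iota=2$. For real $\gamma_0,\gamma_1$ we have
$$M(f+\gamma_0,g+\gamma_1)=M(f,g)+(1-t)\gamma_0+t\gamma_1,\qquad M(f,g)\leqq(1-t)f+tg. \tag{4.2}$$
Let $V'$ be the orthogonal complement of $V$ among the variables of expectation zero, and let $M'$ be the corresponding mean. It has the same weight as $M$, and (2.4) becomes
$$M(f,g)^*=M'(f^*,g^*). \tag{4.3}$$
We call $M'$ the *dual* of $M$. If $M'=M$, the mean is *self-dual*.

Suppose the weight is $\frac12$. Let $\sigma=-1$ when $\iota=1$ and $\sigma=1$ when $\iota=2$, and let $\pi$ be the orthogonal projection of $\sigma$ on $V$. The *index* of $M$ is the number
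$$c=E\pi^2=-2\,M(\tfrac12x^2-x,\ \tfrac12x^2+x)(0).$$
The last expression shows that $c$ does not depend on the representation. Since $E\sigma=0$ and $E\sigma^2=1$, we have $0\leqq c\leqq1$, and *the dual mean has index $1-c$.* The arithmetic mean has index $0$, and the harmonic mean has index $1$. An example with index $\frac12$ is
$$M(f,g)(x)=\min_z\tfrac14\{f(x-z)+f(x)+g(x)+g(x+z)\}. \tag{4.4}$$

We now construct the means which will turn out to be balanced. Let $(B,B')$ be a standard planar Brownian motion starting at the origin, with its usual augmented filtration $(\mathcal F_s)$. Given $c$ and $t$ in $[0,1]$, put
$$W=\sqrt c\,B+\sqrt{1-c}\,B',$$
and let $\tau$ be the first time at which $t+W$ reaches $0$ or $1$. Let $\varphi=f$ if $t+W_\tau=0$, and $\varphi=g$ if $t+W_\tau=1$. Define
$$G^c_t(f,g)(x)=\min_\theta\ E\,\varphi\Big(x+\int_0^\tau\theta_s\,dB_s\Big), \tag{4.5}$$
where $\theta$ ranges over the predictable $R^n$-valued processes with $E\int_0^\tau|\theta_s|^2ds<\infty$. One may think of $x$ as a holding whose cost will be assessed by $f$ or by $g$, depending on where $t+W$ comes to rest. In the meantime it can be adjusted by fair bets on $B$, whose correlation with $W$ is $\sqrt c$.

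Formula (4.5) is the case of (4.1) in which the $\sigma$-field is $\mathcal F_\tau$ and $V$ is the space of scalar integrals against $B$ up to time $\tau$. This space is closed by Itô's isometry. Hence $G_t^c$ is a mean of weight $t$, with $G^c_0(f,g)=f$ and $G^c_1(f,g)=g$. We abbreviate $G^c_{1/2}$ to $G^c$. For $t=\frac12$ we have $\sigma=2W_\tau$, $\pi=2\sqrt c\,B_\tau$ and $E\tau=\frac14$. Thus *$G^c$ has index $c$.*

THEOREM 2. *Let $0\leqq c\leqq1$ and $f,g\in Q(R^n)$, and put $u_t=G^c_t(f,g)$. Then $u_t(x)$ is continuous on $[0,1]\times R^n$, and for all $s,t,t_0,t_1$ in $[0,1]$,*
$$u_t=G^c_{1-t}(g,f),\qquad u_t^*=G^{1-c}_t(f^*,g^*), \tag{4.6}$$
$$G^c_s(u_{t_0},u_{t_1})=u_{(1-s)t_0+st_1}. \tag{4.7}$$

PROOF. The first formula in (4.6) follows on changing the signs of $B$ and $B'$. By the martingale representation theorem [**21**, Chapter V], every square-integrable $\mathcal F_\tau$-measurable variable is the orthogonal sum of a constant, an integral against $B$ and an integral against $B'$, both taken up to time $\tau$. Hence $V'$ consists of the integrals against $B'$. Exchanging $B$ and $B'$ replaces $c$ by $1-c$, so the second formula is (4.3).

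For (4.7), symmetry allows us to assume $t_0<t_1$ and $0<s<1$, the remaining cases being trivial. Put $t=(1-s)t_0+st_1$. Let $\tau_0\leqq\tau$ be the first time at which $t+W$ reaches $t_0$ or $t_1$, and let $e=t+W_{\tau_0}$. By Brownian scaling,
$$G^c_s(u_{t_0},u_{t_1})(x)=E\,u_e(\xi)\qquad\text{for some }\ \xi=x+\int_0^{\tau_0}\theta\,dB.$$

Let $\xi'$ be an $\mathcal F_{\tau_0}$-measurable variable with finitely many values. The Brownian increments after $\tau_0$ form a planar Brownian motion independent of $\mathcal F_{\tau_0}$. On each event $\{e=t_i,\ \xi'=y\}$, apply to this new motion an integrand which is optimal for $u_{t_i}(y)$. We obtain a square-integrable integral $\eta'=\int_{\tau_0}^\tau\theta'\,dB$ such that
$$E\varphi(\xi'+\eta')=E\,u_e(\xi').$$
Now let $\xi'\to\xi$ in $L^2$. The right side tends to $Eu_e(\xi)$. Hence $\xi'+\eta'$ stays bounded in $L^2$ by (1.1), and (2.1) shows that $E\varphi(\xi+\eta')$ tends to the same limit. But $\xi+\eta'$ is feasible in the program defining $u_t(x)$. Therefore
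$$u_t\leqq G_s^c(u_{t_0},u_{t_1}).$$
The same inequality for $f^*$, $g^*$ and $1-c$ reads, by (4.6),
$$u_t^*\leqq G_s^{1-c}(u_{t_0}^*,u_{t_1}^*)=G_s^c(u_{t_0},u_{t_1})^*.$$
Since conjugacy reverses order, (4.7) follows.

By (4.7) and (4.2), $u_t(x)$ is convex in $t$, and so it is continuous for $0<t<1$. Continuity at the ends follows from
$$((1-t)f^*+tg^*)^*\leqq u_t\leqq(1-t)f+tg.$$
Joint continuity then follows from (2.1). ∎

5. **Chains and balanced means.** Let $M$ be a mean of weight $\frac12$. An *$M$-chain of length $N$* from $f$ to $g$ is a sequence $f_0,\cdots,f_N$ in $Q(R^n)$ such that
$$f_0=f,\qquad f_N=g,\qquad f_j=M(f_{j-1},f_{j+1})\quad\text{for }0<j<N.$$

Chains always exist. Start with all the interior terms equal to a common minorant $a|x|^2-b$ of $f$ and $g$, and repeatedly replace each of them by the mean of its neighbors. The terms increase within a uniform family, and by (N3) their limits form a chain.

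In any chain, (4.2) makes $f_j(x)$ convex in $j$, so that $f_j\leqq\max\{f,g\}$. The conjugates form an $M'$-chain by (4.3), so that $f_j^*\leqq\max\{f^*,g^*\}$. It follows that *every term of every chain satisfies* (1.1) *with any constants which serve for both $f$ and $g$.*

To find the limit of long chains, we need to know how a mean acts on two neighboring smooth functions. For a function $w(t,x)$ we write $w_t=w(t,\cdot)$, and where $\nabla^2w$ is positive definite we put
$$\mathcal E_cw=\ddot w-c\,\langle(\nabla^2w)^{-1}\nabla\dot w,\nabla\dot w\rangle.$$
Call $w$ *regular* if it is smooth on $[0,1]\times R^n$, its derivatives of orders two and three are bounded, and $\nabla^2w\geqq\lambda I$ for some $\lambda>0$.

LEMMA 2. *If $M$ has weight $\frac12$ and index $c$, and $w$ is regular, then*
$$M(w_{t-\varepsilon},w_{t+\varepsilon})(x)=w(t,x)+\tfrac12\varepsilon^2\,\mathcal E_cw(t,x)+o(\varepsilon^2)$$
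*as $\varepsilon\downarrow0$, uniformly for $\varepsilon\leqq t\leqq1-\varepsilon$ and $x\in R^n$.*

PROOF. By (4.1), the left side is the minimum over $\eta\in V^n$ of
$$J(\eta)=E\,w(t+\varepsilon\sigma,x+\eta).$$
Put $H=\nabla^2w(t,x)$ and $p=\nabla\dot w(t,x)$, and take
$$\eta_0=-\varepsilon\pi H^{-1}p\in V^n.$$
The displacement $\Delta=(\varepsilon\sigma,\eta_0)$ satisfies $|\Delta|\leqq C\varepsilon Z$, where $Z=1+|\pi|\in L^2$ and $C$ is independent of $(t,x)$. The remainder in the second-order Taylor expansion of $w$ is at most $C|\Delta|^2\min\{1,|\Delta|\}$. The remainder in the first-order expansion of $\nabla w$ is at most $C|\Delta|\min\{1,|\Delta|\}$. By dominated convergence, $E[Z^2\min\{1,\varepsilon Z\}]\to0$.

Since $E\sigma=E\pi=0$ and $E\sigma\pi=E\pi^2=c$, we obtain, uniformly in $(t,x)$,
$$J(\eta_0)=w(t,x)+\tfrac12\varepsilon^2\mathcal E_cw(t,x)+o(\varepsilon^2),$$
$$\nabla w(t+\varepsilon\sigma,x+\eta_0)=\nabla w(t,x)+\varepsilon(\sigma-\pi)p+\rho,\qquad E|\rho|^2=o(\varepsilon^2).$$
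In the second formula, the first two terms on the right are orthogonal to $V^n$. Strong convexity therefore gives, for every $\eta\in V^n$,
$$J(\eta)\geqq J(\eta_0)+E\langle\rho,\eta-\eta_0\rangle+\tfrac12\lambda E|\eta-\eta_0|^2\geqq J(\eta_0)-\frac{E|\rho|^2}{2\lambda}.$$
The minimum thus differs from $J(\eta_0)$ by $o(\varepsilon^2)$. ∎

The functions $G_t^c(f,g)$ need not be smooth. They can be smoothed, however, in a way which preserves one half of equation (1.3). Fix a smooth probability density $\chi(s,y)$, even in $y$, with compact support in $\{|s|<1,\ |y|<1\}$. For $v$ continuous on $[0,1]\times R^n$ and $0<\delta<\frac14$, set
$$v^\delta(t,x)=\int v(\delta+(1-2\delta)t+\delta s,\ x+\delta y)\,\chi(s,y)\,ds\,dy. \tag{5.1}$$
This function is smooth on $[0,1]\times R^n$ and tends locally uniformly to $v$ as $\delta\downarrow0$.

LEMMA 3. *Let $f$ and $g$ be simple with the same constants $\kappa$ and $\beta$. Put*
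$$l(x)=\kappa|x|^2-\beta,\qquad u(t,x)=G^c_t(f,g)(x),\qquad w=(1-\delta)u^\delta+\delta l.$$
*Then $w$ is regular, $w-l$ is bounded, and*
$$\mathcal E_cw\geqq0,\qquad w_0\leqq f+C\delta,\qquad w_1\leqq g+C\delta,$$
*where $C$ is independent of $\delta$.*

PROOF. Since $f$ and $g$ lie between $l$ and $l+C$, so does each $u_t$. Hence $u^\delta-l$ is bounded, together with all its derivatives. Also $u^\delta$ is convex in $x$, so $\nabla^2w\geqq2\kappa\delta I$. Thus $w$ is regular.

By (4.2) we have $u_t\leqq f+Ct$. The function $f-l$ is Lipschitz and nonnegative, and the smoothing changes $l$ only by a constant of order $\delta^2$. This gives $w_0\leqq f+C\delta$. The other end is similar.

Now let $\sigma$ and $V$ belong to the mean $G^c$. By (4.7),
$$u(t,x)\leqq E\,u(t+\varepsilon\sigma,x+\eta)$$
for all $x$, all $\eta\in V^n$, and all $t,\varepsilon$ with $0<\varepsilon\leqq t\leqq1-\varepsilon$. This system of inequalities is linear in $u$. It passes to $u^\delta$, as one sees by using the step $(1-2\delta)\varepsilon$ and integrating. It holds for $l$ by Jensen's inequality. It therefore holds for $w$, which means that
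$$w_t\leqq G^c(w_{t-\varepsilon},w_{t+\varepsilon}).$$
Since $G^c$ has index $c$, Lemma 2 yields $\mathcal E_cw\geqq0$. ∎

This one-sided information suffices, because duality supplies the other side.

THEOREM 3. *Let $M$ be a mean of weight $\frac12$ and index $c$, and let $f,g\in Q(R^n)$. For each $N$, let $f^N_0,\cdots,f_N^N$ be any $M$-chain from $f$ to $g$. If $j_N/N\to t$, then*
$$f^N_{j_N}\to G^c_t(f,g).$$

PROOF. The sequence is uniform, so it is enough to identify the limit $\psi$ of a convergent subsequence.

Let $a,b$ serve in (1.1) for both $f$ and $g$. Choose simple functions $\tilde f\leqq f$ and $\tilde g\leqq g$ with common constants $\kappa\leqq a$ and $\beta\geqq b$, and let $w$ be the function furnished for them by Lemma 3. Since $f_j^N\geqq\kappa|x|^2-\beta$, the numbers
$$d_j=\sup_x\{w(j/N,x)-f_j^N(x)\}$$
are finite. Moreover $d_0\leqq C\delta$ and $d_N\leqq C\delta$.

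We apply Lemma 2 to $M$ with $\varepsilon=1/N$. Because $\mathcal E_cw\geqq0$, there are numbers $e_N\geqq0$ with $N^2e_N\to0$ such that, for $0<j<N$,
$$w_{j/N}\leqq M(w_{(j-1)/N},w_{(j+1)/N})+e_N\leqq f^N_j+\tfrac12(d_{j-1}+d_{j+1})+e_N.$$
The second inequality uses monotonicity, (4.2) and the chain equation. Hence $d_j-e_Nj(N-j)$ is convex in $j$, and
$$d_j\leqq C\delta+\tfrac14N^2e_N.$$
In the limit we get $\psi\geqq w_t-C\delta$. Letting $\delta\downarrow0$ gives $\psi\geqq G^c_t(\tilde f,\tilde g)$. Letting $\tilde f$ and $\tilde g$ increase to $f$ and $g$, and using (N3), we conclude that
$$\psi\geqq G_t^c(f,g).$$

The conjugates $(f_j^N)^*$ form chains from $f^*$ to $g^*$ for the dual mean, which has index $1-c$. Along our subsequence, $(f^N_{j_N})^*\to\psi^*$. The inequality just proved therefore also gives
$$\psi^*\geqq G_t^{1-c}(f^*,g^*)=G^c_t(f,g)^*,$$
that is, $\psi\leqq G^c_t(f,g)$. ∎

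For instance, the chains of the elementary mean (4.4) converge to $G_t^{1/2}(f,g)$. So do the chains of every self-dual mean of weight $\frac12$. The classification is now a short step.

THEOREM 4. *Among the natural operations on convex functions of quadratic growth, the balanced means are precisely the two trivial means and the means $G^c$, $0\leqq c\leqq1$. These are all distinct. The only nontrivial balanced mean which is self-dual is $G^{1/2}$.*

PROOF. The means $G^c$ are balanced by (4.7), and they have different indices.

Let $M$ be balanced, with weight $t$. Applying (1.2) to the numbers $f=0$ and $g=1$ in dimension zero, we find $3t^2-2t^3=t$. Thus $t$ is $0$, $\frac12$ or $1$. If $t$ is $0$ or $1$, then (4.1) involves only one of the two arguments, and $M$ is trivial.

Suppose $t=\frac12$, and let $c$ be the index. Given an $M$-chain, insert $M(f_j,f_{j+1})$ between each pair of consecutive terms. The new terms are the means of their neighbors by construction. An old interior term $f_j=M(f_{j-1},f_{j+1})$ is the mean of its new neighbors by (1.2). The result is therefore a chain of twice the length.

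Starting from $f,\ M(f,g),\ g$, we obtain chains of arbitrarily great length whose middle term is always $M(f,g)$. Theorem 3 gives $M(f,g)=G^c(f,g)$. The last assertion follows from (4.6). ∎

In particular, $G^0$ is the arithmetic mean and $G^1$ is the harmonic mean.

6. **Interpolation and the geometric mean.** By a *path* we mean a continuous function $v$ on $[0,1]\times R^n$ whose sections $v_t$ form a uniform family in $Q(R^n)$. The conjugates $v_t^*$ form another path, denoted by $v^*$. We call $v$ a *$c$-subsolution* if
$$L_\theta v=\ddot v+2\sqrt c\,\langle\theta,\nabla\dot v\rangle+\langle\nabla^2v\,\theta,\theta\rangle\geqq0,\quad\forall\theta\in R^n, \tag{6.1}$$
in the sense of distributions on $(0,1)\times R^n$. We call $v$ a *weak solution* of the equation in (1.3) if $v$ is a $c$-subsolution and $v^*$ is a $(1-c)$-subsolution.

This agrees with the classical notion when $v$ is of class $C^2$ for $0<t<1$ and $H=\nabla^2v$ is positive definite. In that case $\min_\theta L_\theta v=\mathcal E_cv$. Furthermore, at $y=\nabla v(t,x)$ one has
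$$\nabla^2v^*=H^{-1},\qquad\nabla\dot v^*=-H^{-1}\nabla\dot v,\qquad\ddot v^*=-\ddot v+\langle H^{-1}\nabla\dot v,\nabla\dot v\rangle,$$
so that $\mathcal E_{1-c}v^*=-\mathcal E_cv$. The two inequalities together thus say that $\mathcal E_cv=0$.

THEOREM 5. *For any $f,g\in Q(R^n)$ and $0\leqq c\leqq1$, exactly one path from $f$ to $g$ is a weak solution of* (1.3), *namely $u_t=G^c_t(f,g)$. It is the greatest $c$-subsolution $v$ with $v_0\leqq f$ and $v_1\leqq g$.*

PROOF. When $f$ and $g$ are simple with common constants, $u$ is the locally uniform limit of the functions $w$ in Lemma 3, and so it satisfies (6.1). The general case follows by (N3) and dominated convergence. By (4.6), $u^*$ is likewise a $(1-c)$-subsolution. Thus $u$ is a weak solution.

Let $v$ be a $c$-subsolution with $v_0\leqq f$ and $v_1\leqq g$. The smooth function $v^\delta$ in (5.1) satisfies (6.1) pointwise, the factor $1-2\delta$ being absorbed into $\theta$. Also $|v^\delta|\leqq C(1+|x|^2)$, with $C$ independent of $\delta$.

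Take any process $\theta$ admitted in (4.5), and put $X_s=x+\int_0^s\theta\,dB$. By Itô's formula, $v^\delta(t+W_s,X_s)$ has drift $\frac12L_{\theta_s}v^\delta\geqq0$ up to time $\tau$. It is dominated by $C(1+\sup_{s\leqq\tau}|X_s|^2)$, which is integrable by Doob's inequality. Hence
$$v^\delta(t,x)\leqq E\,v^\delta(t+W_\tau,X_\tau).$$
Letting $\delta\downarrow0$, we get $v(t,x)\leqq E\varphi(X_\tau)$. Therefore $v\leqq u$.

If $v$ is a weak solution from $f$ to $g$, this comparison gives both $v\leqq u$ and $v^*\leqq u^*$. Hence $v=u$. ∎

We make no assertion here about smoothness of the solution.

The parallel with linear algebra can now be checked. Let $f$ and $g$ be the quadratic forms of positive definite matrices $A_0$ and $A_1$. After simultaneous diagonalization, (1.3) reduces for each coefficient $a(t)$ to $\ddot a=2c\,\dot a^2/a$. By Theorem 5, $G^c_t(f,g)$ is therefore the quadratic form of the power mean
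$$A_0^{1/2}\big[(1-t)I+t\,(A_0^{-1/2}A_1A_0^{-1/2})^{\rho}\big]^{1/\rho}A_0^{1/2},\qquad\rho=1-2c.$$
For $c=\frac12$ this is to be read as the matrix geometric mean $A_0^{1/2}(A_0^{-1/2}A_1A_0^{-1/2})^tA_0^{1/2}$. Accordingly, we write
$$f\,\#_t\,g=G_t^{1/2}(f,g),\qquad f^\alpha=f^*\,\#_{(1+\alpha)/2}\,f\quad(-1\leqq\alpha\leqq1).$$

COROLLARY 1. *For $f\in Q(R^n)$ and $\alpha,\beta\in[-1,1]$,*
$$f^1=f,\qquad f^0=\tfrac12|\cdot|^2,\qquad f^{-1}=f^*,\qquad(f^\alpha)^\beta=f^{\alpha\beta}.$$
*If $f\leqq g$ in $Q(R^n)$ and $0\leqq\alpha\leqq1$, then $f^\alpha\leqq g^\alpha$.*

PROOF. By (4.6), $(f^\alpha)^*=f^{-\alpha}$. In particular $f^0$ is its own conjugate. Fenchel's inequality then gives $f^0\geqq\frac12|\cdot|^2$, and taking conjugates gives the reverse. By (4.7),
$$(f^\alpha)^\beta=f^{-\alpha}\,\#_{(1+\beta)/2}\,f^\alpha=f^{\alpha\beta}.$$
For $\alpha\geqq0$, (4.7) also gives $f^\alpha=f^0\,\#_\alpha\,f$, which is monotone in $f$. ∎

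Finally, let $K$ and $L$ be compact convex sets in $R^n$ with the origin in their interiors. They need not be symmetric. Let $\|\cdot\|_K$ be the gauge of $K$, and put $f_K=\frac12\|\cdot\|_K^2$. Then $f_K\in Q(R^n)$ and $f_K^*=f_{K^\circ}$, where $K^\circ$ is the polar of $K$.

Formula (4.5) shows that $f_K\,\#_t\,f_L$ is positively homogeneous of degree two. It lies between two positive multiples of $|x|^2$, so it equals $f_{K_t}$ for a unique set $K_t$ of the same kind. We denote this set by $K\#_tL$. It is symmetric about the origin if $K$ and $L$ are, by (N1).

COROLLARY 2. *For compact convex sets with the origin in their interiors, $K\#_tK=K$, and the sets $K_t=K\#_tL$ satisfy*
$$K_t=L\#_{1-t}K,\qquad K_t^\circ=K^\circ\#_tL^\circ,\qquad K_{t_0}\#_sK_{t_1}=K_{(1-s)t_0+st_1},$$
$$(\lambda_0K)\#_t(\lambda_1L)=\lambda_0^{1-t}\lambda_1^t\,K_t\qquad(\lambda_0,\lambda_1>0). \tag{6.2}$$
*If $K'$ and $L'$ are such sets in another space, and $A$ is a linear transformation with $AK\subset\lambda_0K'$ and $AL\subset\lambda_1L'$, then*
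$$A(K\#_tL)\subset\lambda_0^{1-t}\lambda_1^t\,(K'\#_tL'). \tag{6.3}$$

PROOF. The identities preceding (6.2) come from the definition of a mean and from Theorem 2.

Let $u_t=f_K\,\#_t\,f_L$. Homogeneity gives the distributional identities
$$\langle x,\nabla u\rangle=2u,\qquad\langle x,\nabla\dot u\rangle=2\dot u,\qquad\nabla^2u\;x=\nabla u.$$
With $c=\frac12$, they imply for every real $\gamma$ that
$$L_\theta(e^{\gamma t}u)=e^{\gamma t}L_{\theta'}u,\qquad\theta'=\theta+\gamma x/\sqrt2.$$
Although $\theta'$ depends on $x$, the right side is nonnegative. Indeed, $L_{\theta'}u^\delta\geqq0$ pointwise, and one can pass to the limit in the sense of distributions.

Thus $e^{\gamma t}u$ is a subsolution, and Theorem 5 gives
$$e^{\gamma t}(f_K\,\#_t\,f_L)\leqq f_K\,\#_t\,(e^\gamma f_L).$$
The same inequality with $e^\gamma f_L$ in place of $f_L$, and $-\gamma$ in place of $\gamma$, is the reverse one. Since multiplying both arguments of a mean by a positive constant multiplies its value by that constant, (6.2) follows. Formula (6.3) is a consequence of (6.2) and (N1). ∎
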